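# Sharp Worst-Case Limits of Closed-Form Grid-Synchronization Criteria for PLL-Based VSCs With Small Integral Gain

Claude

*Autonomous unpublished manuscript*

*Abstract*—Analytical estimates of the region of attraction (ROA) are a standard tool for grid-synchronization stability (GSS) assessment. This paper determines how far the estimate of Zhang, Zhang and Cai can be improved within their second-order model, as the gain ratio $\gamma\to\infty$ with $\gamma h\in(-1,1)$ fixed. A criterion is rated by the fraction of the ROA area between adjacent saddles that it certifies, in the worst case over all loadings with a prescribed small-signal margin. For their estimate this fraction has order $\gamma^{-6}$. If the margin exceeds an explicit threshold, an elementary criterion raises it to $1-o(1)$. Otherwise, the order $\gamma^{-6}$ cannot be improved by any subanalytic criterion, including optimally tuned polynomial Lyapunov functions of any fixed degree. Allowing exponentials and logarithms then gains a factor of order $\log^3\gamma$, and no more.

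## I. INTRODUCTION

A voltage source converter (VSC) synchronized by a phase-locked loop (PLL) can lose synchronism after a large disturbance. Its angle obeys a swing equation whose damping changes sign, so the equal-area criterion [2] may accept unstable states. Zhang, Zhang and Cai [1] removed this defect with an analytical Lyapunov function (LF), at the price of some conservativeness.

Other estimates use different analytical LFs [3], sum-of-squares programming [4], iterated equal-area computations [5], or an approximated path integral [6]. These works do not bound what a better formula could achieve. Negative results in Lyapunov theory give degree lower bounds [7], [8] and even exclude all LFs definable from elementary functions [9]. However, they concern vector fields constructed for that purpose, rather than the area that can be certified in a converter model.

This paper gives matching upper and lower bounds on the worst-case certified fraction for the model of [1], in the limit of small integral gain. The obstruction is a canard explosion: near a critical loading, the ROA collapses within a window narrower than every power of $1/\gamma$. The expansion of that loading diverges, so no closed formula locates the window.

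Several ideas are borrowed. Canards and their divergent series are classical for the van der Pol equation [10], [11], on which the recursion below is modeled. Excluding closed forms by divergence follows the treatment of the Gamma function in [12]. The large estimate (10) has the shape suggested by the first-order PLL [13]. For $h=0$, the underlying saddle connection is the sweep-rate limit computed numerically in [14].

## II. SYSTEM MODELING AND CLOSED-FORM CRITERIA

### A. The GSS Model and Its Equilibrium Points

The dimensionless model of [1] is

$$\frac{d\delta}{d\tau}=\gamma(m-\sin\delta)+x,\qquad \frac{dx}{d\tau}=(m-\sin\delta)+hx. \tag{1}$$

By symmetry, let $0\le m<1$. For $|\gamma h|<1$ and $h<h_c=\gamma\sqrt{1-m^2}$, the point $(\delta_s,0)$ with $\delta_s=\arcsin m$ is an asymptotically stable equilibrium point (SEP). Reducing the integral gain increases $\gamma$ and leaves $\gamma h$ unchanged. Accordingly, fix

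$$\theta=\gamma h\in(-1,1),\qquad \beta>\max(\theta,0),$$

and consider the loadings

$$M_\gamma=\{m\in[0,1):\ \gamma h_c\ge\beta\}. \tag{2}$$

Thus $\beta$ prescribes a margin in the condition $h<h_c$. Introduce

$$\varepsilon=\frac{1-\theta}{\gamma^2},\qquad \sigma=\frac{\theta}{1-\theta},\qquad \lambda=\sigma+\frac12>0,\qquad L=\log\frac1\varepsilon,$$

$$\varphi=\frac\pi2-\delta,\quad \alpha=\arccos m,\quad g=m-\cos\varphi,\quad X=\frac x\gamma,\quad v=\frac{X+g}{\varepsilon}.$$

In the time $\gamma\tau$, equation (1) gives

$$\dot\varphi=-(X+g)=-\varepsilon v,\qquad \dot X=\frac{g+\theta X}{\gamma^2},\qquad \dot v=g-(\sin\varphi-\varepsilon\sigma)v. \tag{3}$$

The SEP is at $\varphi=\alpha$. The adjacent saddles bound the *strip* $-\alpha<\varphi<2\pi-\alpha$, in which the theorem of [1] is stated. Let $A=A(m,\gamma)$ be the set of states in the strip that converge to this SEP. Area in the $(\delta,x)$ plane is written $|\cdot|$, and equals $\gamma$ times area in $(\varphi,X)$.

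Up to its boundary, the estimate of [1] is the subset $E_0$ of the strip given by

$$\tfrac12[x-h(\delta-\delta_s)]^2+(1-\theta)G(\varphi)<(1-\theta)G(\varphi_c),\qquad G(\varphi)=\int_\alpha^\varphi g. \tag{4}$$

Here $\varphi_c=-\alpha$ if $\theta\le0$. Otherwise $\varphi_c\in(-\alpha,\alpha)$ solves $g(\varphi)/(\varphi-\alpha)=\theta/\gamma^2$.

### B. Criteria and Their Coverage

A *criterion* is a family of sets $E(m,\gamma)\subseteq A(m,\gamma)$, given for all large $\gamma$ and all $m\in M_\gamma$. The sets need not be invariant or come from an LF. The *coverage* of $E$ is

$$\kappa_E(\gamma)=\inf_{m\in M_\gamma}\frac{|E(m,\gamma)|}{|A(m,\gamma)|}. \tag{5}$$

A criterion is *closed-form* if it is definable in $\mathbb R_{\rm an,exp}$. This means that one finite formula in $(\delta,x,m,\gamma)$ describes it, using:

- real constants, arithmetic and inequalities;
- analytic functions restricted to compact boxes, such as the sine on a bounded interval;
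- the unrestricted functions $\exp$ and $\log$;
- logical connectives and quantifiers over real variables.

The criterion is *subanalytic* (definable in $\mathbb R_{\rm an}$) if the third item is not needed. Quantifiers permit root finding and exact optimization over a fixed number of coefficients. In particular, $E_0$ is subanalytic.

Three published facts are used, where "definable" refers to $\mathbb R_{\rm an,exp}$.

**F1** [15], [16]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. The domain of a definable function splits into finitely many cells on which the function is continuous. Open planar cells are bands between graphs of continuous definable functions or $\pm\infty$.

**F2** [12, Cor. 5.5]. If a definable function has an asymptotic expansion $\sum a_n\varepsilon^n$ as $\varepsilon\to0^+$, this series has positive radius of convergence.

**F3** [17]. A subanalytic function of $\varepsilon$ has a convergent Puiseux expansion at $0^+$. The domain of a subanalytic function $r(m,\varepsilon)$ splits into finitely many subanalytic cells over the $\varepsilon$-axis, on each of which
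$$r=c(\varepsilon)\,|m-\xi(\varepsilon)|^p\,U(m,\varepsilon).$$
Here $c,\xi$ are subanalytic, $p\in\mathbb Q$, and $U$ lies between two positive constants.

## III. INVARIANT REGIONS AND LIMITS OF STABILITY CRITERIA

### A. Outer and Inner Bounds

The first lemma is proved in Appendix A.

**Lemma 1:** *The set $A$ is positively invariant. If $|\varphi|\le r$ on $A$ and $r\ge6/\gamma^2$, then $|X|\le2r^2$ on $A$, and so $|A|\le8\gamma r^3$. For $\gamma\ge1$ one may always take $r=2\pi$.*

For a curve $v=w(\varphi)$, with primes denoting $d/d\varphi$, put

$$q=\sin\varphi-\varepsilon(\sigma+w'),\qquad R[w]=g-qw,\qquad z=w-v.$$

Then (3) gives

$$\dot z=-qz-R[w]. \tag{6}$$

Orbits therefore cross the curve downward where $R[w]<0$ and upward where $R[w]>0$.

**Lemma 2:** *Let $h<h_c$, $\alpha<\rho<\pi$ and $\gamma^2(m-\cos\rho)>\rho+\alpha$. Let $w\in C^1[-\alpha,\rho]$ satisfy $w'>\max(0,-\sigma)$ and $R[w]<0$. Then $A$ contains*

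$$T(w,\rho)=\Big\{-\alpha<\varphi\le\rho,\quad v\le w(\varphi),\quad X\ge\cos\rho-m+\frac{\rho-\varphi}{\gamma^2}\Big\}. \tag{7}$$

*Proof:* Orbits enter the compact closure of $T$ through each part of its boundary.

- On $v=w$, this follows from (6).
- At $\varphi=-\alpha$, one has $g=0$ and $q<0$. Hence $v\le w<0$ and $\dot\varphi>0$. This also excludes the saddle.
- On the lower line $X<0$, so $X+\varphi/\gamma^2$ has derivative $-\varepsilon X>0$.
- At $\varphi=\rho$, the lower constraint gives $v\ge0$. If $v=0$, then $\ddot\varphi=-\varepsilon g<0$.

In the simply connected region $z>0$, the $(\varphi,v)$ vector field divided by $z$ has divergence $(R[w]-\varepsilon w'z)/z^2<0$. Dulac's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, every limit set contains an equilibrium. This must be the SEP, so every orbit converges to it. ∎

### B. Collapse of the ROA at a Critical Loading

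Put $t=\tan(\varphi/2)$ and $u_0=t$. Solving $R[w]=0$ formally in $\varepsilon$ leads to

$$P_n=\Big(\lambda+\frac{t^2}2\Big)u_n+\sum_{j=1}^nu_{n-j}u_j',\qquad \mu_{n+1}=P_n(0),\qquad u_{n+1}=\frac{1+t^2}{2t}\big(P_n-P_n(0)\big). \tag{8}$$

All $u_n$ and $P_n$ are polynomials in $t$. Define

$$w_N=\sum_{n=0}^N\varepsilon^nu_n,\qquad m_N=1-\sum_{n=1}^N\mu_n\varepsilon^n.$$

**Lemma 3:** *Whenever $\varepsilon(1+|t|)^3\le1$,*

$$R[w_N]=m-m_N+O\big(\varepsilon^{N+1}(1+|t|)^{3N+3}\big),\qquad w_N'=\frac{1+t^2}{2}\Big[1+O\big(\varepsilon(1+|t|)^3\big)\Big]. \tag{9}$$

*Moreover, $\mu_n\ge0$, $\mu_1=0$, $\mu_2=\lambda^2/2$, $\mu_4>\lambda^4/8$, and $\mu_{2K}\ge\lambda K!(K-1)!/8^K$ for $K\ge2$. Hence the series $\hat m=1-\sum\mu_n\varepsilon^n$ diverges for every $\varepsilon\ne0$.*

Next, put $\eta=\varepsilon^{1/(6N+6)}$. Let $\Omega_N$ consist of the states in the strip for which

$$m+X=\cos a,\qquad 2\eta\le a\le\pi-2\eta,\qquad -a+\eta\le\varphi\le2\pi-a-\eta. \tag{10}$$

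**Lemma 4:** *Fix $N\ge3$. For all small $\varepsilon$, uniformly in $m\in M_\gamma$:*

*(a) If $m\le m_N-\varepsilon^N$, then $\Omega_N\subseteq A$, $|\Omega_N|\ge\gamma$ and $|A\setminus\Omega_N|=O(\gamma\eta)$.*

*(b) If $N\ge5$ and $|m-m_N|\le\varepsilon^N$, put $\rho=(N-4)\varepsilon L/2$. Then*
$$T_N=T\big(w_N-\varepsilon^{N-2}e^{2\varphi/\varepsilon},\,\rho\big)\subseteq A,\qquad |T_N|\ge\gamma\rho^3/4.$$

*(c) If $m\ge m_N+\varepsilon^N$, then $|\varphi|\le N\varepsilon L$ on $A$.*

Lemmas 3 and 4 are proved in Appendices B and C. Together with Lemma 1, they show that $|A|$ falls from order $\gamma$ to $O(\gamma^{-5}\log^3\gamma)$ across a window of width $2\varepsilon^N$, for every $N\ge3$.

### C. The Best Attainable Coverage

**Theorem:** *Fix $\theta=\gamma h\in(-1,1)$ and $\beta>\max(\theta,0)$, and put $\beta_c=(1+\theta)/2$. As $\gamma\to\infty$:*

*(i) The criterion of [1] has $\kappa_{E_0}\asymp\gamma^{-6}$.*

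*(ii) If $\beta>\beta_c$, then $\Omega_3$ is a subanalytic criterion with coverage $1-O(\gamma^{-1/12})$.*

*(iii) If $\beta\le\beta_c$, every subanalytic criterion has $\kappa_E=O(\gamma^{-6})$.*

*(iv) If $\beta\le\beta_c$, every closed-form criterion has $\kappa_E=O(\gamma^{-6}\log^3\gamma)$.*

*(v) For every $K>0$, some closed-form criterion has $\kappa_E\ge K\gamma^{-6}\log^3\gamma$ for all large $\gamma$.*

*The implied constants may depend on $\theta$, $\beta$ and the criterion.*

*Proof:* Note that $\max M_\gamma=\sqrt{1-\beta^2/\gamma^4}$ and $\beta_c/\gamma^2=\lambda\varepsilon$.

*Part (ii).* If $\beta>\beta_c$, Lemma 3 gives $\max M_\gamma\le m_3-\varepsilon^3$ for small $\varepsilon$. Apply Lemma 4(a), with $\eta=\varepsilon^{1/24}$.

*Part (i).* The quotient $g/(\varphi-\alpha)$ is the mean of the sine between $\alpha$ and $\varphi$. It is comparable to $\varphi+\alpha$ on $(-\alpha,\pi]$. Hence $G\asymp\alpha(\varphi-\alpha)^2$ on $[-\alpha,2\alpha]$, and $G\ge c(\varphi-\alpha)^3$ on $[\alpha,2\pi-\alpha]$.

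For $\varphi<\alpha$, the mean is at least $\sin\alpha-(\alpha-\varphi)/2$. For $\theta>0$ this gives $\alpha-\varphi_c\ge2(1-\theta/\beta)\sin\alpha$. Thus $G(\varphi_c)\asymp\alpha^3$ for every $\theta$, and (4) yields $|E_0|\asymp\alpha^{5/2}$.

Since $\alpha\ge\beta/\gamma^2$ and $|A|=O(\gamma)$, the coverage is at least $c\gamma^{-6}$. At the loading with $\gamma^2\sin\alpha=\max(\beta,1)>\beta_c$, Lemma 4(a) gives $|A|\ge\gamma$, which proves the reverse bound.

*Part (v).* Fix $N\ge5$. Use $\Omega_N$ below the window $|m-m_N|\le\varepsilon^N$, $T_N$ inside it, and $E_0$ above it. By Lemmas 1 and 4, the certified fractions are respectively at least
$$\frac12,\qquad \frac{\rho^3}{256\pi^3},\qquad \frac{c}{N^3L^3}.$$
The second is eventually the smallest, and $\rho^3\sim(N-4)^3(1-\theta)^3\gamma^{-6}\log^3\gamma$. Choose $N$ large.

*Preparation for (iii) and (iv).* Let $\beta\le\beta_c$ and $N\ge5$. Since $\mu_4>\lambda^4/8$, both loadings $m_N^\pm=m_N\pm\varepsilon^N$ eventually lie below $\sqrt{1-\lambda^2\varepsilon^2}$, and so belong to $M_\gamma$. Define

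$$r(m,\varepsilon)=\sup_{E(m,\gamma)}\max\Big(|\varphi|,\sqrt{|X|/2}\Big),\qquad \sup\emptyset=0.$$

This function is definable, and it is subanalytic if $E$ is. Also $|E|\le8\gamma r^3$. For small $\varepsilon$, Lemmas 1 and 4 give

$$\kappa_E\le8\,r(m_N^-,\varepsilon)^3,\qquad r(m,\varepsilon)\le N\varepsilon L\quad\text{for }m\ge m_N^+. \tag{11}$$

*Part (iii).* Apply F3 to $r$. Near $\varepsilon=0$ there are finitely many cell walls and centers $\xi$. Each has a convergent Puiseux series, which must differ from $\hat m$ at some finite order. Hence there is $N_0$ such that, for every $N>N_0$, all walls and centers eventually stay at distance at least $\varepsilon^{N_0}$ from $m_N$.

Fix such an $N\ge5$. The two curves $m_N^\pm$ lie in one cell, and $|m_N^--\xi|/|m_N^+-\xi|\to1$. Therefore
$$r(m_N^-,\varepsilon)\le C\,r(m_N^+,\varepsilon)\le CN\varepsilon L.$$
The left side is subanalytic in $\varepsilon$, so it vanishes or is asymptotic to some $c\varepsilon^p$. The inequality forces $p\ge1$. Now (11) gives $\kappa_E=O(\varepsilon^3)$.

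*Part (iv).* Suppose that $\kappa_E/(\varepsilon L)^3\to\infty$ along a sequence $\varepsilon\to0$. For real $n\ge5$, define
$$Q(n,\varepsilon)=\sup\{m\in M_\gamma:\ r(m,\varepsilon)>(n+2)\varepsilon L\}.$$
This function is definable jointly in $(n,\varepsilon)$.

Fix $n$ and put $N=\lceil n\rceil+1$. The second inequality in (11) gives $Q\le m_N^+$ for small $\varepsilon$. The first gives $Q\ge m_N^-$ along the sequence, hence for all small $\varepsilon$ by F1. Thus

$$|Q(n,\varepsilon)-m_N|\le\varepsilon^{n+1}\quad\text{for all small }\varepsilon. \tag{12}$$

It remains to let $n$ grow slowly and definably as $\varepsilon\to0$. Let $\varepsilon_0$ be such that $E$ is given for $\varepsilon<\varepsilon_0$. For $5\le n\le n'$, put
$$b(n,n')=\sup\{b\le\varepsilon_0:\ |Q(n,\varepsilon)-Q(n',\varepsilon)|\le\varepsilon^n\text{ for all }0<\varepsilon<b\}.$$
This function is definable, and positive by (12). By F1 it is continuous on a set $D=\{n\ge n_0,\ n'\ge\psi(n)\}$, where $\psi(n)\ge n$ is continuous and definable.

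For $y\ge\psi(n_0)$, let $B(y)$ be the minimum of $b$ on the compact set $D\cap\{n'\le y\}$. Then $B$ is positive, nonincreasing and definable. The definable function
$$y(\varepsilon)=\tfrac12\sup\{y\le1/\varepsilon:\ B(y)>\varepsilon\}$$
tends to infinity and eventually satisfies $B(y(\varepsilon))>\varepsilon$. For each fixed $n\ge n_0$, it follows that
$$|Q(y(\varepsilon),\varepsilon)-Q(n,\varepsilon)|\le\varepsilon^n$$
for small $\varepsilon$. By (12), the definable function $Q(y(\varepsilon),\varepsilon)$ has the asymptotic expansion $\hat m$. This contradicts F2 and Lemma 3. ∎

## IV. COMPARISON AND AN APPLICATION EXAMPLE

### A. Comparison of Different Classes of Criteria

TABLE I. WORST-CASE COVERAGE AS $\gamma\to\infty$

| Margin | Criterion of [1] | Best subanalytic | Best closed-form |
|---|---|---|---|
| $\beta>\beta_c$ | $\Theta(\gamma^{-6})$ | $1-o(1)$ | $1-o(1)$ |
| $\max(\theta,0)<\beta\le\beta_c$ | $\Theta(\gamma^{-6})$ | $\Theta(\gamma^{-6})$ | $\Theta(\gamma^{-6}\log^3\gamma)$ |

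The threshold has a small-signal meaning. The damping ratio of the SEP is
$$\zeta=\frac{\gamma h_c-\theta}{2\sqrt{(1-\theta)\gamma h_c}}.$$
For $\theta\ge0$, condition (2) is therefore a minimum damping requirement, and $\beta_c$ corresponds to

$$\zeta_c=\sqrt{\frac{1-\theta}{8(1+\theta)}}, \tag{13}$$

which is about $0.35$ for small $\theta$. The hard operating points are close to $m=1$, but their damping ratio does not tend to zero.

Part (iii) covers polynomial LFs of any fixed degree $d$. At each $(m,\gamma)$, consider every compact set $\{\delta_1\le\delta\le\delta_2,\ V\le1\}$ such that:

- $V$ is a polynomial of degree at most $d$ in $(\delta,x,\sin\delta,\cos\delta)$;
- the set misses the lines $\delta=\delta_i$, where $|\delta_i|\le4\pi$;
- $dV/d\tau<0$ on the set, except at the SEP.

The union of all these sets, intersected with the strip, is a subanalytic criterion. For $\beta\le\beta_c$, even this union improves the coverage of [1] by at most a constant factor.

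### B. An Explicit Criterion at Finite Gain

Lemma 2 is not asymptotic. Take $w=t$ and $\rho=\pi/2$. Then
$$R[w]=m-1+\varepsilon t(\lambda+t^2/2)\le m-1+\gamma^{-2}.$$
Suppose $|\gamma h|<1$ and $\pi/\gamma^2\le m<1-1/\gamma^2$, which implies $h<h_c$. Then every state with $0\le\delta<\pi-\delta_s$ and

$$\frac\delta\gamma-\gamma m\ \le\ x\ \le\ \gamma(\sin\delta-m)+\frac{1-\gamma h}{\gamma}\tan\Big(\frac\pi4-\frac\delta2\Big) \tag{14}$$

converges to the SEP.

For example, let $\gamma=4$, $m=0.9$ and $0\le h<1/4$. At $\delta=\delta_s$, criterion (4) accepts only frequency errors with $|x|<0.347$. Criterion (14) accepts every $x\in[-3.32,0]$, so the certified negative frequency margin grows more than ninefold.

## V. CONCLUSION

For the second-order GSS model with $\gamma h$ fixed and $\gamma\to\infty$, the threshold $\beta_c=(1+\gamma h)/2$ decides how far the criterion of [1] can be improved. Above it, an elementary formula recovers asymptotically all of the ROA in the strip. At or below it, that criterion already has the best worst-case order among subanalytic criteria, and closed forms gain only a factor of order $\log^3\gamma$.

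These limits concern the worst loading. They leave room for large improvements at other loadings and on bounded ranges of $\gamma$. They also do not cover methods that use exact trajectories, general quadratures, or a degree or iteration count that grows with $\gamma$.

## APPENDIX

### A. Proof of Lemma 1

An orbit from $A$ that reaches a boundary line of the strip does so with $v\ne0$, since the saddle is an equilibrium. It must later recross that line in the opposite direction. Let $\varphi_a$ be the angle at the last zero of $v$ before this return.

Suppose $v>0$ after that zero. Then $g(\varphi_a)>0$ and $\varphi$ decreases. Between the first saddle line crossed and $\varphi_a-2\pi$, one has $g>0$, so $v$ cannot fall to zero. The orbit therefore reaches $\varphi_a-2\pi$ with $v>0$, above the $(-2\pi)$-translate of this first arc. By uniqueness it stays above that translate, and then above each further one. Thus $\varphi\to-\infty$, a contradiction. The case $v<0$ is symmetric.

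For the second claim, $|g|\le r^2/2$ on $A$. While $|X|\ge r^2$, equation (3) gives $|\dot\varphi|\ge|X|/2$ and $|dX/d\varphi|\le3/\gamma^2$. Across the interval $|\varphi|\le r$, $X$ can then change by at most $6r/\gamma^2\le r^2$. An orbit starting with $|X|>2r^2$ would thus leave that interval, contradicting invariance. ∎

### B. Proof of Lemma 3

Use $1-\cos\varphi=t\sin\varphi$, $\sin\varphi=2t/(1+t^2)$ and $d/d\varphi=\frac12(1+t^2)\,d/dt$. Then
$$R[w]=m-1-(w-t)\sin\varphi+\varepsilon w(\sigma+w').$$
Recursion (8) cancels all terms of $R[w_N]-(m-m_N)$ through order $\varepsilon^N$. By induction $\deg u_n\le3n+1$, so each remaining coefficient of $\varepsilon^{n+1}$ has degree at most $3n+3$. These degree bounds give (9).

Because $\lambda>0$, all polynomials in (8) have nonnegative coefficients. Direct computation gives
$$\mu_1=0,\qquad u_1=\tfrac12(1+t^2)(\lambda+t^2/2),\qquad \mu_2=\lambda^2/2.$$

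Let $c_{n,k}$ be the coefficient of $t^k$ in $u_n$, so that $c_{1,2}=\lambda/2+1/4$. Keeping only the term $\lambda u_n$ in $P_n$ gives $\mu_{n+1}\ge\lambda c_{n,0}$, and $c_{n+1,k-1}\ge\lambda c_{n,k}/2$ for $k\ge1$. Hence $\mu_4>\lambda^4/8$.

Keeping only $u_0u_n'$ gives, for $n,k\ge1$,
$$c_{n+1,k+1}\ge\frac k2c_{n,k},\qquad c_{n+1,k-1}\ge\frac k4c_{n,k}.$$
Starting from $c_{1,2}\ge1/4$, apply the first inequality $K-2$ times and then the second $K$ times. This gives $c_{2K-1,0}\ge K!(K-1)!/8^K$, and the bound on $\mu_{2K}$ follows. ∎

### C. Proof of Lemma 4

*(a)* On $[-\alpha,\pi-\eta]$ one has $|t|\le2/\eta$. By (9), $R[w_N]\le-\varepsilon^N/2$ and $w_N'>\max(0,-\sigma)$ there. Lemma 2 gives $T(w_N,\pi-\eta)\subseteq A$.

Consider an orbit starting with $|X|\le8\pi^2$, which covers both $\Omega_N$ and $A$. During the time $\varepsilon^{-1/2}$, $X$ changes by $O(\varepsilon^{1/2})=o(\eta^2)$. If initially $m+X=\cos a$ with $a\in[2\eta,\pi-2\eta]$, then during this time

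$$\dot\varphi=\cos\varphi-\cos a+o(\eta^2). \tag{A1}$$

Moreover, $|\cos\varphi-\cos a|\ge2\sin^2(\eta/2)$ at distance at least $\eta$ from $\pm a+2\pi\mathbb Z$.

An orbit from $\Omega_N$ therefore enters $[a-\eta,a+\eta]$ in time $O(\eta^{-2})$, and stays there until time $\varepsilon^{-1/2}$. On that interval $q\ge\eta/2$. While $z=w_N-v$ is negative, (6) gives
$$\dot z\ge(\eta|z|+\varepsilon^N)/2.$$
Since $|z|=O(1/\varepsilon)$ on entry, $z$ becomes nonnegative after a further time $O(L/\eta)=o(\varepsilon^{-1/2})$. The lower constraint in (7) holds as well, because $\cos a-\cos(\pi-\eta)\ge\eta^2$. The orbit has entered $T(w_N,\pi-\eta)$, so $\Omega_N\subseteq A$.

Conversely, an orbit starting with $|m+X|\ge1+\eta$ leaves the strip in time $O(1/\eta)$. By (A1), an orbit with $a\in[2\eta,\pi-2\eta]$ also leaves if $\varphi\le-a-\eta$ or $\varphi\ge2\pi-a+\eta$. By Lemma 1, these states are outside $A$.

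The remaining states outside $\Omega_N$ have $(\varphi,X)$-area $O(\eta)$. Finally, $\Omega_N$ contains the rectangle $0\le\varphi\le\pi$, $|m+X|\le\cos2\eta$, so $|\Omega_N|\ge\gamma$.

*Common estimates for (b) and (c).* In both cases $\alpha=O(\varepsilon)$. Uniformly on $|\varphi|\le N\varepsilon L$,
$$w_N=\frac{\varphi+\lambda\varepsilon}2+o(\varepsilon),\qquad \sin\varphi-\varepsilon(\sigma+w_N')=\varphi-\lambda\varepsilon+o(\varepsilon).$$
If $\chi>0$ and $\chi'=k\chi/\varepsilon$ with $k\in\{1,2\}$, substitution gives

$$R[w_N-\chi]=m-m_N+O(\varepsilon^{N+1})+\chi\Big[\Big(1-\frac k2\Big)\varphi-\Big(1+\frac k2\Big)\lambda\varepsilon+k\chi+o(\varepsilon)\Big]. \tag{A2}$$

*(b)* Take $\chi=\varepsilon^{N-2}e^{2\varphi/\varepsilon}$. On $[-\alpha,\rho]$ one has $c\varepsilon^{N-2}\le\chi\le\varepsilon^2$. The bracket in (A2) is $-2\lambda\varepsilon+o(\varepsilon)$, so
$$R[w_N-\chi]\le2\varepsilon^N-c\lambda\varepsilon^{N-1}<0.$$
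Also $(w_N-\chi)'=\frac12+o(1)$ and $\gamma^2(m-\cos\rho)\asymp\rho L$. Hence Lemma 2 applies.

The upper and lower boundaries of $T_N$ differ in $X$ by $\cos\varphi-\cos\rho+O(\varepsilon\rho)$. Integration gives $|T_N|=(\frac13+o(1))\gamma\rho^3$.

*(c)* Take $\chi=\varepsilon^Ne^{\varphi/\varepsilon}$ and $w=w_N-\chi$ on $[-\alpha,N\varepsilon L]$. For $\varphi\ge4\lambda\varepsilon$, the bracket in (A2) is positive. For smaller $\varphi$, its product with $\chi$ is $O(\varepsilon^{N+1})$. Hence $R[w]>0$ throughout.

At $-\alpha$ one has $g=0$ and $q<0$, so $w>0$. At $N\varepsilon L$ one has $\chi=1$, so $w<0$. Let $\varphi_1$ be the first zero of $w$. Then $g(\varphi_1)=R[w](\varphi_1)>0$, which gives $\varphi_1>\alpha$.

An orbit in $A$ with $\varphi>\varphi_1$ must later reach $\varphi_1$ with $v\ge0$. By (6) it then stays above $w$, which is positive on $[-\alpha,\varphi_1)$. It therefore leaves the strip, contradicting Lemma 1. Thus $-\alpha<\varphi\le\varphi_1<N\varepsilon L$ on $A$. ∎
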